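# Consistent Learning and the Order of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning strategy is consistent if each of its hypotheses agrees with all data received so far. Wiehagen and Zeugmann showed that pattern languages, with patterns as hypotheses, can be learned consistently in polynomial time from the lexicographically ordered informant. They also showed that this is impossible from arbitrary informants unless $\mathcal P=\mathcal{NP}$. We determine how much disorder their positive result tolerates.

Fix an alphabet of $\sigma\ge2$ letters. Suppose that a string may precede a lexicographically smaller one only if their ranks differ by a factor of at most $c$. We present a consistent strategy that runs in polynomial time whenever $c<\sigma^2$, with an exponent independent of $c$. It also does so if strings may precede only those that are at most one letter shorter. Under the Exponential Time Hypothesis both bounds are sharp. At the factor $\sigma^2$, or at a difference of two letters, time $n^{O(\log\log n)}$ on $n$ examples suffices for consistent learning, but time $n^{o(\log\log n)}$ does not. On the same informants, both checking consistency and learning inconsistently take polynomial time.

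## 1. Introduction

A strategy that learns in the limit receives more and more examples of an unknown object, and its hypotheses have to converge to a correct description of that object, cf. Gold (1967). It is natural to demand that no hypothesis contradict the examples already seen. However, this demand has a price. Wiehagen and Zeugmann (1995) exhibited it for the class $PAT$ of pattern languages introduced by Angluin (1980). By their Theorem 11, $PAT$ can be learned from informant in polynomial time, but not consistently so unless $\mathcal P=\mathcal{NP}$. Here and below, hypotheses are patterns, and time means the time needed to compute one hypothesis.

By their Theorem 12, the difficulty disappears if the strings are presented in lexicographic order. Thus the two extremes, perfect order and no order, are understood. This leaves two questions.

(1) How far may an informant depart from lexicographic order before consistency costs more than polynomial time?

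(2) What does consistency cost beyond that point?

We measure disorder in two ways. Say that a string *overtakes* a lexicographically smaller one if it is presented first. An informant has *stretch* at most $c$ if the rank of an overtaking string is never more than $c$ times that of the overtaken one. It has *lookahead* at most $d$ if the overtaking string is never more than $d$ letters longer.

For a fixed alphabet of $\sigma\ge2$ letters we obtain the following answers. The upper bounds are unconditional and are attained by a single strategy. The lower bounds assume the Exponential Time Hypothesis (ETH).

| Measure of disorder | Polynomial time suffices | Optimal time is $n^{\Theta(\log\log n)}$ |
|---|---|---|
| constant stretch $c$ | $c<\sigma^2$ | $c\ge\sigma^2$ |
| constant lookahead $d$ | $d\le1$ | $d\ge2$ |

There is a third threshold as well. At any constant stretch $c\ge\sigma^2$, polynomial time still suffices if only $O(\log n/\log\log n)$ of the positive examples have arrived ahead of their turn. Under ETH, it does not suffice if $\omega(\log n/\log\log n)$ of them may do so.

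On all these informants, the first $n$ strings have length $O(\log n)$. Hence the consistency of a given pattern can be checked in polynomial time. The $\mathcal{NP}$-completeness of membership, which Wiehagen and Zeugmann regard as crucial for their Theorem 11, is no obstacle here. What matters is the number of patterns to be considered. For positive examples of lengths $m$ and $m+1$, we show that $2^{O(m)}$ patterns of length $m$ suffice. For examples of lengths $m$ and $m+2$, there may be $2^{\Omega(m\log m)}$ minimal ones.

Let us compare this with earlier work. Deciding whether some pattern is consistent with a sample is $\mathcal{NP}$-hard, cf. Ko, Marron and Tzeng (1990), and indeed $\Sigma_2^p$-complete, cf. Ko and Tzeng (1991). It is $\mathcal{NP}$-complete for regular patterns, whose membership problem is easy, cf. Miyano, Shinohara and Shinohara (2000). These results do not settle our questions, since an almost ordered informant supplies exponentially many short strings before it supplies a long one. Stephan, Yoshinaka and Zeugmann (2011) related consistent learning from arbitrary text to the class $W[1]$. The order of the examples has also been studied for automata by Porat and Feldman (1988), and for consistent partial identification of recursive functions by Jain and Stephan (2009). We know of no earlier result locating the boundary between Theorems 11 and 12 of Wiehagen and Zeugmann.

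Our strategy builds on that of Lange and Wiehagen (1991) and on least general generalizations, cf. Plotkin (1970). Our lower bound encodes truth assignments by permutations, following Lokshtanov, Marx and Saurabh (2018) and Cygan et al. (2017).

Section 2 fixes the notation. Section 3 constructs the strategy, and Section 4 proves the matching lower bounds. Section 5 discusses the results.

## 2. Preliminaries

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The alphabet $\Sigma=\{0,\dots,\sigma-1\}$, $\sigma\ge2$, is fixed, and all constants may depend on it. We write $w[j]$ for the $j$th symbol of $w$.

A *pattern* is a nonempty string of letters from $\Sigma$ and variables $x_1,x_2,\dots$. A *substitution* $\theta$ replaces every variable by a nonempty string over $\Sigma$ and leaves the letters unchanged. The language $L(p)$ consists of all strings $\theta(p)$. By $\mathit{var}(p)$ we denote the number of different variables in $p$.

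We call $q$ an *instance* of $p$ iff $q$ arises by replacing every variable of $p$, at all its occurrences, by one letter or one variable. In this case $L(q)\subseteq L(p)$ and $\mathit{var}(q)\le\mathit{var}(p)$. If moreover $\mathit{var}(q)=\mathit{var}(p)$, then $q$ is a renaming of $p$, and $L(q)=L(p)$.

The *lexicographic order* $<$ lists $\Sigma^*$ by length, and strings of equal length alphabetically. The *rank* $\rho(w)$ is the position of $w$ in this list, where the empty string has rank 1. We have $\rho(vy)=\sigma^{|y|}(\rho(v)-1)+\rho(y)$ and $1\le\rho(y)<2\sigma^{|y|}$. Therefore

$$\sigma^{|y|}(\rho(v)-1)<\rho(vy)<\sigma^{|y|}(\rho(v)+1).\tag{1}$$

An *informant* of $L$ is a sequence $I(0),I(1),\dots$ of labeled strings in which every string of $\Sigma^*$ occurs. The label is $+$ for members of $L$ and $-$ for all other strings. We write $I^n$ for $I(0),\dots,I(n)$, and $I_n$ for the set of strings occurring there. Its positive and negative parts are $I_n^+$ and $I_n^-$. A pattern $q$ is *consistent* with $I^n$ iff $I_n^+\subseteq L(q)$ and $I_n^-\cap L(q)=\emptyset$.

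If $w\in I_n$, $u\notin I_n$ and $u<w$, then we say that $w$ *overtakes* $u$, and that $w$ is *premature at* $n$.

**Definition 1.** *Let $c\ge1$ be real, let $d\in\mathbb N$, and let $t:\mathbb N\to\mathbb N$.*

(1) *$I\in STR(c)$ iff $\rho(w)\le c\rho(u)$ whenever $w$ overtakes $u$.*

(2) *$I\in LOOK(d)$ iff $|w|\le|u|+d$ whenever $w$ overtakes $u$.*

(3) *$I\in STR(c,t)$ iff $I\in STR(c)$ and, for every $n$, at most $t(n)$ strings of $I_n^+$ are premature at $n$.*

Up to repetitions, $STR(1)$ contains just the lexicographically ordered informants. Furthermore,

$$STR(\sigma^d)\subseteq LOOK(d).\tag{2}$$

Indeed, if $|w|>|u|+d$, write $w=vy$ with $|y|=d$. Then $v>u$, and (1) gives $\rho(w)>\sigma^d\rho(u)$.

**Definition 2. (cf. Wiehagen and Zeugmann, 1995)** *Let $\mathcal J$ be a class of informants. A computable strategy $S$ learns $PAT$ consistently on $\mathcal J$ iff for every pattern $p$ and every informant $I\in\mathcal J$ of $L(p)$,*

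(1) *for all $n$, $S(I^n)$ is a pattern consistent with $I^n$,*

(2) *there is a pattern $q$ with $L(q)=L(p)$ such that $S(I^n)=q$ for almost all $n$.*

*We write $PAT\in\textit{Poly-CONS-}\mathcal J$ iff some such strategy runs on these inputs in time polynomial in the length of $I^n$.*

Given $I^n$, let $\ell$ be the greatest length of a string in $I_n$, and let $\mu$ be the least length of a string not in $I_n$. All strings shorter than $\mu$ have occurred, so $n+1\ge2^\mu-1$. For $I\in LOOK(d)$ it follows that

$$\ell\le\mu+d\le\log(n+2)+d.\tag{3}$$

Thus, for fixed $d$, polynomial time means time polynomial in $n$. Moreover, $w\in L(q)$ can be decided by trying the at most $2^{|w|}$ ways of cutting $w$ into $|q|$ pieces. So consistency with $I^n$ can be checked in polynomial time.

Finally, ETH states that for some $\delta>0$, 3-SAT with $N$ variables cannot be decided deterministically in time $O(2^{\delta N})$. Call a formula in conjunctive normal form *sparse* iff each clause has one to three literals and each variable occurs in at most three clauses.

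**Proposition 1. (Impagliazzo, Paturi and Zane, 2001)** *Under ETH, there is a $\delta>0$ such that satisfiability of sparse formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$.*

Their Sparsification Lemma gives such a bound for 3-SAT in terms of the number of clauses. The form above follows by giving each occurrence of a variable its own copy and joining the copies by a cycle of implications.

## 3. Consistent Learning from Almost Ordered Informants

This section is devoted to the upper bounds.

**Theorem 1.** *There are a strategy $S$ that learns $PAT$ consistently on all informants and a constant $\gamma$, depending only on $\sigma$, with the following properties.*

(1) *On $LOOK(1)$, $S$ runs in time $O(n^\gamma)$.*

(2) *For every fixed $c<\sigma^2$, $S$ runs in time $O(n^\gamma)$ on $STR(c)$.*

(3) *For every fixed $d$, $S$ runs in time $n^{O(\log\log n)}$ on $LOOK(d)$.*

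(4) *For every fixed $d$, $S$ runs in time $O(n^\gamma)(\log n)^{O(t)}$ on $LOOK(d)$, where $t$ is the number of strings of $I_n^+$ that are premature at $n$.*

An instance of the target pattern never generates a negative example. It is therefore enough to compute, from the positive examples alone, a short list containing an instance of the target that generates all of them. The main difficulty is to decide which positions carry the same variable. There are $2^{\Theta(m\log m)}$ partitions of $m$ positions, and we can afford to examine only $2^{O(m)}$.

### 3.1. Enumerating Partitions

Suppose that an example is one letter longer than the pattern. Then the positions to the left of the extra letter are aligned with the example in one way, and those to the right in another. The following notions describe this situation.

Let $R\subseteq[m]$ and $a,b:R\to\Sigma$. For $0\le i\le m$, the *hybrid* $h_i:R\to\Sigma$ is given by

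$$h_i(j)=\begin{cases}a(j),&\text{if }j\le i,\\ b(j),&\text{if }j>i.\end{cases}$$

A *condition* is a triple $(a,b,Z)$ with $Z\subseteq\{0,\dots,m\}$. A partition $P$ of $R$ *satisfies* it iff, for some $i\in Z$, the hybrid $h_i$ is constant on each class of $P$. We call $P$ *coarser* than $P^*$ iff every class of $P$ is a union of classes of $P^*$. Equality is allowed.

**Lemma 1.** *Let $\beta=\lceil\log\sigma\rceil+8$. Given $R$ and a list $E$ of conditions, one can compute a family of at most $2^{\beta|R|}$ partitions of $R$ with the following property. For every partition $P^*$ satisfying $E$, the family contains a partition that satisfies $E$ and is coarser than $P^*$. The time needed is $2^{\beta|R|}$ times a polynomial in $m$ and $|E|$.*

*Proof.* Let $r=|R|$. The case $r=0$ is trivial. We describe a polynomial-time procedure that reads advice bits, and show that for every $P^*$ some advice of length at most $\beta r$ leads to a partition as required. The family is obtained by trying all advice strings of length $\beta r$. Runs in which an instruction cannot be carried out are discarded.

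Fix $P^*$. The procedure maintains a partition $P$, initially $\{R\}$. A *split* replaces a class $C$ by $A$ and $C\setminus A$, where $A\subset C$ and $1\le|A|\le|C|/2$. We call $|A|$ the *size* of the split. Every class is unmarked when it is created. Under the intended advice, $P$ always remains coarser than $P^*$. The procedure repeats the following two steps.

**(A)** If there is an unmarked class, take the one, $C$, with the least minimum. One advice bit tells whether some nonempty proper initial segment of $C$ is a union of classes of $P^*$. If not, mark $C$. Otherwise, the advice specifies the smaller of such a segment and its complement in $C$, and $C$ is split accordingly.

**(B)** If all classes are marked and $P$ satisfies $E$, output $P$ and stop. If all classes are marked and $P$ does not satisfy $E$, take the first violated condition $(a,b,Z)$ and split a class as described below.

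For step (B), fix $i^*\in Z$ such that $h_{i^*}$ is constant on each class of $P^*$. The procedure is not told $i^*$.

*Claim* 1. From $P$ and $(a,b,Z)$ one can compute two classes such that $h_{i^*}$ is nonconstant on at least one of them.

For a class $C$, let $K_C=\{i\mid 0\le i\le m,\ h_i\text{ is constant on }C\}$. Call $C$ *flat* iff both $a$ and $b$ are constant on $C$.

If $C$ is flat, then $i^*\in K_C$. Otherwise $\{j\in C\mid j\le i^*\}$ would be a nonempty proper initial segment of $C$ on which $h_{i^*}$ takes one value, while it takes another value on the rest of $C$. This segment would be a union of classes of $P^*$, although $C$ is marked.

If $C$ is not flat, then $K_C$ is an interval, possibly empty. To see this, let $i<i'$ belong to $K_C$. The hybrids $h_i$ and $h_{i'}$ agree outside $(i,i']$, and inside they equal $b$ and $a$, respectively. If their constant values on $C$ were different, then $C\subseteq(i,i']$, and $C$ would be flat. Hence the values are equal, and $a=b$ on $C\cap(i,i']$. So all hybrids with index between $i$ and $i'$ agree on $C$.

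Since $P$ violates the condition, $i^*\notin K_C$ for some class $C$, and this class is not flat. If some class $D$ has $K_D=\emptyset$, we take it as both of our classes. Otherwise, among the classes that are not flat, choose $C'$ maximizing $\min K_{C'}$ and $C''$ minimizing $\max K_{C''}$. Then either $i^*<\min K_C\le\min K_{C'}$ or $i^*>\max K_C\ge\max K_{C''}$. This proves the claim.

One advice bit now selects a class $C$ on which $h_{i^*}$ is nonconstant. Let $\alpha$ be a least frequent value among those taken by $h_{i^*}$ on $C$, and put $A_i=\{j\in C\mid h_i(j)=\alpha\}$. The set $A_{i^*}$ is a union of classes of $P^*$, and its size $s$ satisfies $1\le s\le|C|/2$. This is the set to be split off. The next claim shows that it has a short description.

*Claim* 2. At most $s+1$ different sets of size $s$ occur among $A_0,\dots,A_m$.

As $i$ increases, each element changes its membership in $A_i$ at most once. Let $A_{i_0},\dots,A_{i_e}$ be different sets of size $s$, where $i_0<\dots<i_e$. In each of the $e$ transitions some element leaves the set. These elements are distinct, and all of them belong to $A_{i_0}$. Thus $e\le s$, and the claim follows.

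Consequently, a split in (B) is specified by the class bit, the letter $\alpha$, the size $s$, and a number in $\{0,\dots,s\}$. A split in (A) is specified by $s$ and one bit saying whether an initial or a final segment is meant. Using a self-delimiting code of length $2\lfloor\log s\rfloor+1$ for $s$, either description takes at most $\lceil\log\sigma\rceil+3+3\log s$ bits. It remains to apply a standard estimate for binary trees.

*Claim* 3. The sum of $\log s$ over all splits performed within a class of size $r$ is at most $r-1-\log r$.

If the class is never split, this follows from $r\le2^{r-1}$. If its own split has size $s\le r/2$, then by induction the sum is at most

$$\log s+(s-1-\log s)+(r-s-1-\log(r-s))=r-2-\log(r-s)\le r-1-\log r.$$

There are fewer than $r$ splits, so the procedure terminates. Fewer than $2r$ classes are created, and each costs one initial bit in (A). Altogether, the advice has length at most $2r+(\lceil\log\sigma\rceil+3)r+3r=\beta r$. q.e.d.

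### 3.2. Two Lists of Hypotheses

Let $|p|=m$ and $0\le k\le m$. We call a string $w$ *$k$-tame* for $p$ iff $w=\theta(p)$ for a substitution $\theta$ with

$$\sum_{j>k}\bigl(|\theta(p[j])|-1\bigr)\le1.$$

That is, at most one extra letter is produced after position $k$.

**Lemma 2.** *Let $W$ be a finite set of strings with lengths between $m$ and $\ell$, and let $0\le k\le m$. One can compute a list $\mathcal A(W,m,k)$ of at most $(m+\sigma)^k2^{O(m)}$ patterns of length $m$ with the following property. If $|p|=m$ and all strings of $W$ are $k$-tame for $p$, then the list contains an instance $q$ of $p$ with $W\subseteq L(q)$. The time needed is polynomial in $(m+\sigma)^k$, $2^\ell$ and $|W|$.*

*Proof.* A *frame* is a pair $(f,R)$ such that

- $f$ is a pattern of length $m$ over $\Sigma\cup\{x_1,\dots,x_m\}$,
- $f[j]\in\Sigma\cup\{x_j\}$ for every $j>k$,
- $R\subseteq\{j>k\mid f[j]=x_j\}$.

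There are at most $(m+\sigma)^k(\sigma+2)^m$ frames. For a partition $P$ of $R$, let $f/P$ arise from $f$ by replacing each variable $x_j$, $j\in R$, by $x_{\min C}$, where $C$ is the class of $j$. If $P$ is coarser than $P^*$, then $f/P$ is an instance of $f/P^*$.

Given a frame, we form one condition $(a,b,Z)$ for each $w\in W$. With $e=|w|-m$ and the convention $w[0]=0$, put

$$a(j)=w[j+e-1],\qquad b(j)=w[j+e]\qquad(j\in R).$$

Let $Z$ consist of those $i$ for which some substitution $\theta$ satisfies $\theta(f)=w$ and $\theta(x_j)=h_i(j)$ for all $j\in R$. This set is computed by trying all ways of cutting $w$ into $m$ pieces. If $P$ satisfies the condition, then one of these substitutions gives equal values to the variables of each class. Hence $w\in L(f/P)$.

For each frame we apply Lemma 1 to these conditions and put all resulting patterns $f/P$ on the list. The bounds on size and time follow.

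Now let $p$ be as in the statement. Rename each variable of $p$ as $x_j$, where $j$ is its first position after $k$, or its first position if it does not occur after $k$. Let $R$ be the set of positions $j>k$ carrying a variable that occurs at least twice after $k$. Let $P^*$ group these positions by their variable. Let $f$ arise from $p$ by writing $x_j$ at each position $j\in R$. Then $(f,R)$ is a frame and $f/P^*=p$.

We check that $P^*$ satisfies the condition of each $w\in W$. Let $\theta$ witness that $w$ is $k$-tame. Then $\theta(p[j])$ is a single letter for every $j\in R$. Let $i$ be the position after $k$ with $|\theta(p[i])|=2$, and let $i=0$ if there is none. For $j\in R$, the part of $w$ following $\theta(p[j])$ has length $m-j+1$ if $j<i$, and length $m-j$ if $j>i$. Therefore $\theta(p[j])=h_i(j)$ for all $j\in R$, and $h_i$ is constant on each class of $P^*$. Moreover, substituting $\theta(p[j])$ for $x_j$, $j\in R$, and following $\theta$ on all other variables turns $f$ into $w$. So $i\in Z$.

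Lemma 1 now provides a partition $P$ that is coarser than $P^*$ and satisfies all conditions. The pattern $q=f/P$ is as required. q.e.d.

The second list uses least general generalizations. A *factorization* of $w$ is an $m$-tuple of nonempty strings whose concatenation is $w$. It *belongs to* $p$ iff it equals $(\theta(p[1]),\dots,\theta(p[m]))$ for some $\theta$. We identify a string of length $m$ with its only factorization.

Let $T$ be a nonempty set of such tuples. The *column* of position $j$ is the function assigning to each tuple its $j$th entry. The pattern $\mathit{gen}(T)$ has the letter $\alpha$ at position $j$ if this column is constantly $\alpha$. Otherwise it has the variable $x_i$, where $i$ is the first position with the same column. We need three properties.

(G1) Every tuple of $T$ belongs to $\mathit{gen}(T)$.

(G2) If every tuple of $T$ belongs to $p$, then $\mathit{gen}(T)$ is an instance of $p$.

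(G3) Let $u_0$ arise from $p$ by substituting 0 for every variable. Let $u_x$ arise by substituting 1 for $x$ and 0 for all other variables. If $T$ contains $u_0$ and the strings $u_x$ for $s$ different variables $x$ of $p$, then $\mathit{var}(\mathit{gen}(T))\ge s$.

Property (G1) holds by construction. For (G2), note that the letters of $p$ have constant columns and that equal variables have equal columns. For (G3), the columns of the $s$ variables are nonconstant and pairwise different.

In particular, if $T$ consists of all shortest strings of $L(p)$, then $\mathit{gen}(T)$ is a renaming of $p$. This is the fact underlying the strategy of Lange and Wiehagen (1991).

**Lemma 3.** *Let $W\ne\emptyset$ be a finite set of strings with lengths between $m$ and $m+d$, and let $T_0=W\cap\Sigma^m$. For $k\ge0$, one can compute a list $\mathcal B(W,m,k)$ of patterns of length $m$ with the following property. If $|p|=m$ and $W\subseteq L(p)$, then the list contains an instance $q$ of $p$ with $W\subseteq L(q)$, provided one of the following holds:*

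(i) *$k\ge m+1$,*

(ii) *$W$ contains at most $k$ strings longer than $m$,*

(iii) *$T_0\ne\emptyset$ and $\mathit{var}(\mathit{gen}(T_0))\ge\mathit{var}(p)-k$.*

*The time needed is polynomial in $k$, $m^{dk}$, $2^\ell$ and $|W|$, where $\ell$ bounds the lengths in $W$.*

*Proof.* Start with $T=T_0$, and regard $\mathit{gen}(\emptyset)$ as generating nothing. If $\mathit{gen}(T)$ generates all of $W$, put it on the list. Otherwise, take the least string of $W$ that it does not generate, and branch over all ways of adding one factorization of this string to $T$. At most $k$ additions are allowed on a branch. Each string has at most $\binom{m-1+d}{d}\le m^d$ factorizations, which gives the time bound.

Follow a branch on which all added factorizations belong to $p$. By (G2), $\mathit{gen}(T)$ is always an instance of $p$. By (G1), each chosen string is longer than $m$ and is never chosen again. This settles (ii).

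Whenever a tuple is added to a nonempty $T$, the old pattern is an instance of the new one, by (G1) and (G2). Their languages differ, so the number of variables increases. This number never exceeds $\mathit{var}(p)\le m$. This settles (i) and (iii). q.e.d.

### 3.3. The Strategy

*Proof of Theorem* 1. Let $\ell$ and $\mu$ be as in Section 2, and let $W=I_n^+$. We define

$S(I^n)=$ "If $W=\emptyset$, output $0^{\ell+1}$.

Otherwise, let $T$ be the set of shortest strings of $W$, and let $m^+$ be their length. If $\mathit{gen}(T)$ is consistent with $I^n$, output it.

Otherwise, perform rounds $k=0,1,2,\dots$. In round $k$, for every $m$ with $\max\{1,\mu\}\le m\le m^+$, compute $\mathcal B(W,m,k)$ and, if $k\le m$, also $\mathcal A(W,m,k)$. Output the first pattern found that is consistent with $I^n$."

Let $I$ be an informant of $L(p)$, and from now on let $m=|p|$. Every output of $S$ is consistent. If $m<\mu$, then $T$ consists of all shortest strings of $L(p)$, and $S$ outputs a fixed renaming of $p$. Since $m<\mu$ for almost all $n$, the strategy converges correctly.

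If the rounds are entered, then $\mu\le m\le m^+$, so the length of $p$ is among those tried. Any instance of $p$ generating all of $W$ is consistent. By Lemma 3 (i), the strategy stops in round $m+1$ at the latest. Thus $S$ learns $PAT$ consistently on all informants.

Now let $I\in LOOK(d)$. By (3), no string of $W$ exceeds any of the lengths tried by more than $d$. By Lemmas 2 and 3, the computation up to the end of round $k$ takes time polynomial in $n$, $2^\ell$ and $(\ell+\sigma)^{(d+1)k}$. This includes the consistency tests, and the polynomial depends only on $\sigma$. Using (3) again, the time is

$$O(n^{\gamma_0})(\log n)^{O(k)},\tag{4}$$

where $\gamma_0$ depends only on $\sigma$, while the implicit constants may also depend on $d$. Put $\gamma=\gamma_0+1$. It remains to bound the number of rounds.

For Assertion (3), use $m+1\le\ell+1=O(\log n)$ in (4).

For Assertion (4), note that every string of $W$ longer than $m\ge\mu$ is premature. By Lemma 3 (ii), the strategy stops by round $t$.

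For Assertion (1), all strings of $W$ have length at most $m+1$. So they are $0$-tame for $p$, and by Lemma 2 the strategy stops in round 0.

For Assertion (2), let $c<\sigma^2$ and $I\in STR(c)$. By (2), we have $I\in LOOK(2)$. Choose an integer $\kappa\ge2$, depending only on $c$ and $\sigma$, such that

$$\sigma^2(z-1)\ge c(z+1)\qquad\text{for all }z\ge\kappa.\tag{5}$$

We show that $S$ stops by round $\kappa$. For $m<\kappa$ this follows from Lemma 3 (i), so let $m\ge\kappa$.

*Case* 1. All strings of $W$ are $\kappa$-tame for $p$.

Then Lemma 2 applies.

*Case* 2. Some $w=\theta(p)\in W$ is not $\kappa$-tame for $p$.

Since $|w|\le m+2$, we must have $|w|=m+2$, and $\theta$ maps each of the first $\kappa$ symbols of $p$ to a single letter. Let $v$ be the prefix of length $\kappa$ of the string $u_0$ from (G3). The prefix of length $\kappa$ of $w$ is then at least $v$ in lexicographic order. Also $\rho(v)\ge\kappa$. For every string $u$ of length $m$ with prefix $v$, inequalities (1) and (5) give

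$$\rho(w)>\sigma^{m+2-\kappa}(\rho(v)-1)\ge c\,\sigma^{m-\kappa}(\rho(v)+1)>c\rho(u).$$

Hence $w$ cannot overtake $u$, and so $u\in I_n$. In particular, $W$ contains $u_0$ as well as $u_x$ for every variable $x$ not occurring among the first $\kappa$ symbols of $p$. There are at least $\mathit{var}(p)-\kappa$ such variables. By (G3), Lemma 3 (iii) applies with $k=\kappa$.

In both cases, (4) bounds the time by $O(n^{\gamma_0})(\log n)^{O(\kappa)}=O(n^\gamma)$. q.e.d.

## 4. The Inconsistency Phenomenon at Stretch $\sigma^2$

Case 2 above rests on the following observation. An example with two late extra letters may be presented only after many shortest strings of the language have appeared. At stretch $\sigma^2$ this is no longer true, and we now show that no other method can make up for it.

**Theorem 2.** *Assume ETH.*

(1) *There is an $\eta>0$ such that no strategy learns $PAT$ consistently on $STR(\sigma^2)$ in time $O(n^{\eta\log\log n})$.*

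(2) *If $t(n)=\omega(\log n/\log\log n)$, then $PAT\notin\textit{Poly-CONS-}STR(\sigma^2,t)$.*

We first construct data that force a consistent pattern to describe a permutation. Let $k\ge1$, $g\ge0$ and $m=3k+g$. For a permutation $\pi$ of $[k]$, let

$$p_\pi=x_1\,1\,x_2\,1\cdots x_k\,1\;x_{\pi^{-1}(1)}\cdots x_{\pi^{-1}(k)}\;1^g.$$

Thus $x_i$ occurs at the positions $2i-1$ and $2k+\pi(i)$. Put

$$w_0=(01)^k\,0^k\,1^g,\qquad z_i=(01)^{i-1}\,001\,(01)^{k-i}\,0^{k+1}\,1^g\quad(i\in[k]).$$

For $A,B\subseteq[k]$, let $w(A,B)$ arise from $w_0$ by writing 1 at the positions $2i-1$, $i\in A$, and $2k+j$, $j\in B$. Since this string has length $m$,

$$w(A,B)\in L(p_\pi)\quad\text{iff}\quad\pi(A)=B.\tag{6}$$

A *restriction* is a set $\mathcal N$ of pairs $(A,B)$ with $A\ne\emptyset$ that contains $(\{i\},\emptyset)$ for every $i\in[k]$. A permutation $\pi$ *obeys* $\mathcal N$ iff $\pi(A)\ne B$ for all $(A,B)\in\mathcal N$. Let $D(\mathcal N)$ be the following finite sequence of examples:

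- all strings smaller than $w_0$, in lexicographic order, labeled $-$;
- then $w_0,z_1,\dots,z_k$, labeled $+$;
- then the strings $w(A,B)$, $(A,B)\in\mathcal N$, labeled $-$.

These strings are distinct and have length at most $m+2$. So there are fewer than $\sigma^{m+3}$ of them.

**Lemma 4.** *Let $\mathcal N$ be a restriction.*

(1) *A pattern is consistent with $D(\mathcal N)$ iff it is a renaming of $p_\pi$ for some $\pi$ obeying $\mathcal N$.*

(2) *If $\pi$ obeys $\mathcal N$, then $D(\mathcal N)$ is an initial segment of an informant $I\in STR(\sigma^2)$ of $L(p_\pi)$. In $I$, at most $k$ positive strings are premature at any $n$, and none is premature at any $n<2^m$.*

*Proof.* (1) The least string of a pattern language arises by substituting 0 for every variable. For $p_\pi$ this string is $w_0$. Substituting $00$ for $x_i$ and 0 for the other variables gives $z_i$, whatever $\pi$ is. Together with (6), this shows that $p_\pi$ is consistent iff $\pi$ obeys $\mathcal N$.

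Conversely, let $q$ be consistent. Then $w_0$ is the least string of $L(q)$. Hence $|q|=m$, the letter 1 occurs in $q$ exactly where it occurs in $w_0$, and every other symbol of $q$ is 0 or a variable.

Fix $i\in[k]$, and let $\theta(q)=z_i$. Both $q$ and $z_i$ contain exactly $k+g$ ones. So $\theta$ introduces no further ones, and the ones of $q$ correspond in order to those of $z_i$. It follows that $\theta(q[2i-1])=00$, while $\theta(q[2j-1])=0$ for all $j\in[k]\setminus\{i\}$. Thus $q[2i-1]$ is a variable that occurs nowhere else among the first $2k$ positions.

This variable must occur a second time, since otherwise $q$ would generate the negative example $w(\{i\},\emptyset)$. Therefore each of these $k$ different variables occurs among the $k$ positions $2k+1,\dots,3k$. Consequently, $q$ is a renaming of some $p_\pi$.

(2) Continue $D(\mathcal N)$ with all remaining strings in lexicographic order, labeled according to $L(p_\pi)$. Only the strings $z_i$ and $w(A,B)$, $(A,B)\in\mathcal N$, can ever be premature. They are presented after the first $\rho(w_0)\ge2^m$ strings. This proves the statement on premature strings.

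Every overtaken string is greater than $w_0$. Write $z_i=vy$ with $|y|=2$. Then $|v|=m$, and $v$ starts with $(01)^{i-1}00$, so $v<w_0$. By (1),

$$\rho(z_i)<\sigma^2(\rho(v)+1)\le\sigma^2\rho(w_0).$$

The strings $w(A,B)$ are shorter than $z_i$ and hence have smaller rank. Thus $I\in STR(\sigma^2)$. q.e.d.

Next we encode satisfiability by restrictions. The ingredients, namely grouping the variables, coloring the groups, and guessing how often each label is used, come from the methods of Lokshtanov, Marx and Saurabh (2018) and Cygan et al. (2017). We give the full argument in the form needed here.

**Lemma 5.** *Let $F$ be a sparse formula with $N$ variables, where $N$ is sufficiently large. Put $b=\lfloor(\log N)/2\rfloor$ and $k=\lceil N/b\rceil$. In time $2^{O(k)}$ one can compute at most $4^k$ restrictions on $[k]$ such that $F$ is satisfiable iff at least one of them is obeyed by some permutation.*

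*Proof.* Divide the variables into $k$ groups of size at most $b$. Call two groups adjacent iff some clause meets both. Each group has at most $6b$ neighbors. So we can greedily compute a coloring $\chi:[k]\to[6b+1]$ under which adjacent groups get different colors.

A *label* is an element of $\Lambda=[6b+1]\times\{0,1\}^b$. It consists of a color and an assignment to a group, where surplus bits are ignored. For large $N$ we have $|\Lambda|\le(6b+1)\sqrt N\le k$. Fix a linear order on $\Lambda$. The number of nondecreasing maps $\lambda:[k]\to\Lambda$ is $\binom{k+|\Lambda|-1}{k}\le4^k$.

For each such map, let $\mathcal N_\lambda$ consist of the following pairs.

(a) All pairs $(\{i\},\emptyset)$.

(b) All pairs $(\{i\},\{j\})$ such that the color of $\lambda(j)$ is not $\chi(i)$.

(c) For each clause, with $A$ the set of groups it meets, all pairs $(A,\varphi(A))$ where $\varphi:A\to[k]$ has two properties. First, $\lambda(\varphi(i))$ has color $\chi(i)$ for every $i\in A$. Second, giving each group $i\in A$ the assignment in $\lambda(\varphi(i))$ falsifies the clause.

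Since $|A|\le3$ in (c), each $\mathcal N_\lambda$ is computable in time polynomial in $N$.

Suppose that $\pi$ obeys $\mathcal N_\lambda$. By (b), the label $\lambda(\pi(i))$ has color $\chi(i)$ for every $i$. Give group $i$ the assignment in this label. If a clause were false, then (c) would contain the pair $(A,\pi(A))$. Hence $F$ is satisfied.

Conversely, take a satisfying assignment, and label each group $i$ by $\chi(i)$ and its part of the assignment. Sorting these $k$ labels gives a nondecreasing $\lambda$ and a permutation $\pi$ such that $\lambda(\pi(i))$ is the label of group $i$. Clearly, $\pi$ violates no pair in (a) or (b). Suppose that $\pi(A)=\varphi(A)$ for a pair in (c). The groups in $A$ have different colors, and both maps respect colors. Hence $\pi$ and $\varphi$ agree on $A$. Then the clause is false, a contradiction. q.e.d.

*Proof of Theorem* 2. Suppose that $S$ is a strategy contradicting one of the assertions. Given a sparse formula $F$ with $N$ variables, we compute the restrictions of Lemma 5. For large $N$ we have $k\le3N/\log N$. The length $m=3k+g$ will be chosen below.

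For each restriction $\mathcal N$, we run $S$ on $D(\mathcal N)$ and stop it if it exceeds its supposed time bound. We accept $F$ iff some run outputs a renaming of a pattern $p_\pi$ such that $\pi$ obeys the restriction of that run. This test takes polynomial time.

If we accept, then $F$ is satisfiable by Lemma 5. If $F$ is satisfiable, then some $D(\mathcal N)$ is an initial segment of the informant from Lemma 4 (2). Provided this informant belongs to the class on which $S$ works, the run finishes in time with a consistent pattern. Then we accept by Lemma 4 (1).

For Assertion (1), take $g=0$. The informant belongs to $STR(\sigma^2)$. Each input has fewer than $\sigma^{3k+3}$ examples, and $k\log k\le3N$. So each run takes at most $2^{O(\eta N)+O(1)}$ steps. The total time is

$$2^{O(k)}\cdot2^{O(\eta N)}=2^{O(\eta N)+o(N)},$$

where the constant in $O(\eta N)$ depends neither on $\eta$ nor on $S$. For sufficiently small $\eta$, this contradicts Proposition 1.

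For Assertion (2), let $S$ run in time $O(n^e)$, where $e\ge1$. Fix a rational $\varepsilon$ with $0<\varepsilon<1$, and take $m=\lceil\varepsilon N\rceil$. For large $N$, this is at least $3k$. Furthermore, for all $n\ge2^m$,

$$\frac{\log n}{\log\log n}\ge\frac m{\log m}\ge\frac{\varepsilon N}{\log N}\ge\frac{\varepsilon k}{3}.$$

By the assumption on $t$, we get $t(n)\ge k$ for all $n\ge2^m$ once $N$ is large enough. Hence the informant from Lemma 4 (2) belongs to $STR(\sigma^2,t)$. The total time is

$$2^{O(k)}\cdot2^{O(em)}=2^{O(e\varepsilon N)+o(N)}.$$

For sufficiently small $\varepsilon$, this again contradicts Proposition 1. q.e.d.

Theorems 1 and 2, together with inclusion (2), yield the three thresholds.

**Corollary 3.** *Assume ETH.*

(1) *$PAT\in\textit{Poly-CONS-}STR(c)$ iff $c<\sigma^2$.*

(2) *$PAT\in\textit{Poly-CONS-}LOOK(d)$ iff $d\le1$.*

(3) *For fixed $c\ge\sigma^2$ and $d\ge2$, consistent learning on $STR(c)$ and on $LOOK(d)$ is possible in time $n^{O(\log\log n)}$, but not in time $n^{o(\log\log n)}$.*

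(4) *Let $c\ge\sigma^2$. Then $PAT\in\textit{Poly-CONS-}STR(c,t)$ holds if $t(n)=O(\log n/\log\log n)$, and fails if $t(n)=\omega(\log n/\log\log n)$.*

The gap between one and two extra letters also has a purely combinatorial form, which needs no complexity assumption. For a set $W$ of strings, consider the languages $L(p)\supseteq W$ with $|p|=m$. Let $M_m(W)$ be the number of those that are minimal with respect to inclusion.

**Corollary 4.** *If $W\subseteq\Sigma^m\cup\Sigma^{m+1}$, then $M_m(W)\le2^{O(m)}$. For every $m\ge3$, there is a set $W\subseteq\Sigma^m\cup\Sigma^{m+2}$ of $\lfloor m/3\rfloor+1$ strings with $M_m(W)\ge\lfloor m/3\rfloor!$.*

*Proof.* In the first case, Lemma 2 shows that every minimal language is generated by a member of $\mathcal A(W,m,0)$.

In the second case, take $k=\lfloor m/3\rfloor$ and $W=\{w_0,z_1,\dots,z_k\}$. By (6), the languages $L(p_\pi)$ are pairwise different. If $W\subseteq L(q)\subseteq L(p_\pi)$, then $q$ is consistent with $D(\mathcal N)$ for $\mathcal N=\{(\{i\},B)\mid i\in[k],\ B\ne\{\pi(i)\}\}$. Only $\pi$ obeys this restriction. By Lemma 4 (1), $L(q)=L(p_\pi)$. q.e.d.

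## 5. Conclusions

Lexicographic order is more than a fast consistent learner of pattern languages needs. Any constant stretch below $\sigma^2$ is harmless, and so is a lookahead of one letter. Under ETH, neither bound can be improved.

The hard informants are very close to ordered. A restriction in Lemma 5 has $O(Nk^3)$ pairs, so only $O(\log^5 n)$ of the $n$ examples in a hard input are presented out of turn. Every hypothesis can be checked against these examples in polynomial time. Moreover, the strategy of Lange and Wiehagen (1991), which may be inconsistent, learns from them in polynomial time, cf. Wiehagen and Zeugmann (1995), Theorem 11 (3). Thus the entire extra cost lies in finding a consistent pattern.

Our lower bounds assume more than $\mathcal P\ne\mathcal{NP}$. An $\mathcal{NP}$-hardness proof is not to be expected in this setting, since by Theorem 1 (3) it would put all of $\mathcal{NP}$ into deterministic time $n^{O(\log\log n)}$.

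Two questions remain open:

– Does the threshold $\log n/\log\log n$ in Corollary 3 (4) persist if premature negative examples are counted as well?

– How small can the exponent $\gamma$ in Theorem 1 be made?
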